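# The Optimal Gap to Capacity of Repeat-Accumulate and K=1 MacKay–Neal Codes at Large Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MacKay–Neal codes in which each check contains one message bit and $L\ge2$ transmitted bits, and each message bit enters $C$ checks. The rate is $R=1/C$, and $L=2$ gives the regular repeat-accumulate codes. For unbiased messages, vanishing bit error and any binary-input memoryless symmetric channel, we determine the smallest gap to Shannon's bound over all matrices and all decoders, up to a factor tending to one as $C+L\to\infty$. Belief propagation (BP) attains this gap when the matrices are spatially coupled and a vanishing fraction of the bits is fixed in advance. On the binary symmetric and Gaussian channels, at fixed $L$ and $R\to0$, the gap is asymptotic to $\frac12(2R\ln2)^{2L-1}$ bits, and irregular weights cannot reduce it. For uniformly random matrices on these channels, density evolution instead requires a capacity of order $\sqrt R$, whose constant we also find.

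## I. Introduction

Reliable communication over a noisy channel is bought with redundancy. A family of codes is judged by how little redundancy it needs, and by whether an efficient decoder can exploit it. If $N$ unbiased bits are sent in $M$ channel uses, the rate $R=N/M$ must obey Shannon's bound

$$R\ln2\le I, \tag{1}$$

where $I$ is the capacity in nats. We call $I-R\ln2$ the *gap*.

The codes of MacKay and Neal (MN) [1] are a variant of Gallager's [2], specified by three connectivities $K,C,L$. Murayama, Kabashima, Saad and Vicente [3] analysed them by the replica method and singled out $K=1$ as a practical choice at low rates. Their numerical solutions placed the thermodynamic transition of these codes slightly short of Shannon's bound, and identified $L=2$ as the best choice for BP. They left the optimisation of the matrices open.

Kasai has since proved that codes with $K=L=3$ reach capacity under optimal decoding [4], and also under BP [5] when spatially coupled as proposed in [6]. Less is known for $K=1$. For the repeat-accumulate (RA) codes [7], Jin and McEliece [8] showed that the gap under optimal decoding is $o(R)$ on the Gaussian channel as $R\to0$. Coupled RA codes were studied numerically in [9], and threshold saturation for turbo-like codes was proved on the erasure channel in [10]. In the other direction, Gallager's syndrome argument and its refinements [2,11,12] give a gap of at least $(1-R)I_{2L}$. Here $I_{2L}$ is the information that $2L$ channel uses with independent unbiased inputs carry about the parity of those inputs.

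We show that, as $C+L\to\infty$, the optimal gap for $K=1$ is asymptotic to

$$\Lambda=\frac{C-1}{2}\,I_{2L}. \tag{2}$$

This is $C/2$ times the earlier lower bound. No matrices and no decoder do asymptotically better. BP does this well for suitable matrices, once a vanishing fraction of the bits is fixed. We also confirm that $K=1$, $L=2$ is the best choice for BP with *random* regular matrices on a very noisy binary symmetric or Gaussian channel. Even that choice uses only a vanishing fraction of the capacity.

Sections II and III introduce the codes and the tools. Section IV proves the lower bound, and Section V treats BP with random matrices. Section VI gives the construction that meets the bound, and Section VII summarises. The longer calculations are in the appendices.

## II. MacKay–Neal and Repeat-Accumulate Codes

A regular MN code is given by two Boolean matrices. The $M\times N$ matrix $C_s$ has $K$ ones per row and $C$ per column, so $R=K/C$. The $M\times M$ matrix $C_n$ has $L$ ones per row and column. The message $\xi$ and the codeword $z$ satisfy

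$$C_nz=C_s\xi \pmod 2. \tag{3}$$

For $L=2$ we also allow the bidiagonal matrix $\bar C_n$ of [3], for which $z_\mu=z_{\mu-1}+(C_s\xi)_\mu$ with $z_0=0$. With $K=1$ this is an RA code, and choosing $C_s$ means choosing its interleaver.

Every binary-input memoryless symmetric channel is equivalent to a binary symmetric channel (BSC) whose flip rates $p_j\le1/2$ are i.i.d. and known to the receiver [13]. Put $\theta_j=1-2p_j$, and let $\zeta$ be the noise. Multiplying the received word by $C_n$ gives, in $\pm1$ notation, the checks

$$J_\mu=\prod_{i:(C_s)_{\mu i}=1}\xi_i\prod_{j:(C_n)_{\mu j}=1}\zeta_j .$$

A regular $C_n$ with even $L$ is singular, so, as in [4], we do not require invertibility. The sender chooses a solution $(\xi,z)$ of (3), of which there are at least $2^N$. For $K=1$, $z$ determines $\xi$. By linearity the error rates of optimal and BP decoding do not depend on $\xi$, so we take $\xi$ uniform in the analysis.

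We allow $o(M)$ *pilots*, which are bits of $\xi$ or $z$ fixed to zero. They reveal the corresponding $\xi_i$ or $\zeta_j$ and cost $o(1)$ in rate.

A sequence of codes with $M\to\infty$ is *reliable* under a decoder if the expected fraction of errors in its estimate of $(\xi,\zeta)$ tends to zero. Limits in $C$, $L$ or the channel are always taken after $M\to\infty$.

## III. Field Distributions

A symmetric channel is described by the law $a$ of the posterior mean $x\in[-1,1]$ of an unbiased spin, given that the spin is $+1$. Such laws obey the Nishimori symmetry: given $|x|$, the sign of $x$ has mean $|x|$. All distributions below are of this kind.

Our channel has the law $c$ of $\theta_j\zeta_j$. The useless and perfect channels are $\delta_0$ and $\delta_1$.

For independent $x\sim a$ and $y\sim b$, write $ab$ for the law of $xy$ and $a*b$ for the law of $(x+y)/(1+xy)$. The corresponding powers are $a^n$ and $a^{*n}$, with $a^{*0}=\delta_0$. Weighted sums denote mixtures. Define

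$$m_k(a)=\mathbb E\,x^{2k},\qquad q=m_1,\qquad B(a)=\mathbb E\sqrt{1-x^2},$$

$$I(a)=\sum_{k\ge1}\gamma_km_k(a),\qquad \gamma_k=\frac1{2k(2k-1)},\qquad H=\ln2-I .$$

Then $\sum_k\gamma_k=\ln2$, the capacity is $I(c)$, and $I_{2L}=I(c^{2L})$. We put $Q=q(c)$, which equals $(1-2p)^2$ on the BSC.

We use the following standard relations [13,14]:

$$m_k(ab)=m_k(a)m_k(b),\qquad I(a*b)=I(a)+I(b)-I(ab), \tag{4}$$

$$q/2\le I\le q\ln2,\qquad I(ab)\le q(a)I(b), \tag{5}$$

$$\begin{gathered}B(a*b)=B(a)B(b),\qquad B(ab)\le B(a)+B(b)-B(a)B(b),\\ 1-q\le B\le\sqrt{1-q}.\end{gathered} \tag{6}$$

Write $a\preceq b$ if $a$ is a degraded version of $b$; thus $ab\preceq a\preceq a*b$. Both products and mixtures preserve this order, and every $m_k$ is increasing in it. Monotone sequences converge weakly, and all the operations and functionals above are weakly continuous [13,14].

The saddle point equations of [3] read

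$$\hat\pi=\pi^{K-1}\rho^L,\qquad \pi=\hat\pi^{*(C-1)},\qquad \hat\rho=\pi^K\rho^{L-1},\qquad \rho=c*\hat\rho^{*(L-1)}. \tag{7}$$

Iterated in this order from $\pi=\delta_0$ and $\rho=c$, they are also the *density evolution* of BP. That is, they give the laws of its messages after any fixed number of rounds, as $M\to\infty$ [13]. The iterates increase to a solution of (7). The solution with $\rho=\pi=\delta_1$ is called *ferromagnetic*. We write $X,\hat X,Y,\hat Y$ for the values of $q$ at $\pi,\hat\pi,\rho,\hat\rho$.

The central quantity is the information wasted by observing the same spin $n$ times:

$$\Delta_n(a)=nI(a)-I(a^{*n})=\sum_{j=0}^{n-1}I(a\,a^{*j}). \tag{8}$$

The second form follows from (4). We also need $\phi(s)=1-\mathbb E\tanh(s+\sqrt s\,g)$, with $g$ standard normal. This is the minimum mean square error for a spin in Gaussian noise, and it decreases in $s$.

**Lemma 1.**

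1. $1-q(a*b)\ge(1-q(a))(1-q(b))$, so $q(a*b)\le q(a)+q(b)$. Also $q(a^{*j})\ge jq(a)/[1+(j-1)q(a)]$ for $j\ge1$.
2. There are constants $A_k$ such that $|m_k(a*b)-m_k(a)-m_k(b)|\le A_kq(a)q(b)$.
3. If $n\ge2$ and $nq(a)\to0$, then $\Delta_n(a)=(1+o(1))\binom n2I(a^2)$.
4. If $nq(a)\to s<\infty$ and $nm_2(a)\to0$, then $q(a^{*n})\to1-\phi(s)$.

The proof is in Appendix A.

## IV. Equilibrium Properties: A Bound for All Matrices

Let $K=1$, and let $C,L\ge2$ be integers. We consider channels with

$$I(c)\le\tfrac56R . \tag{9}$$

Since $5/6>1.2\ln2$, this includes all capacities up to 20% above Shannon's bound. Section VI shows that better channels can be decoded when $C+L$ is large. By (5) and (9),

$$Q\le\frac5{3C}\le\frac56,\qquad CQ^L\to0\quad\text{as }C+L\to\infty. \tag{10}$$

**Theorem 1.** *Suppose that a sequence of codes with $M=CN$ and a single one in each row of $C_s$ is reliable, under any decoder, on a channel obeying (9).*

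*(a) If every column of $C_s$ has weight $C$ and every row of $C_n$ has weight at most $L$, then*

$$I(c)-R\ln2\ge R\,\Delta_C(c^L). \tag{11}$$

*The right side is $(1+o(1))\Lambda$ as $C+L\to\infty$.*

*(b) If the individual weights are arbitrary and $C_n$ has at most $LM$ ones, then $I(c)-R\ln2\ge(1-o(1))\Lambda$ as $C/L\to\infty$.*

*Both error terms are uniform in the channel.*

As in Gallager's argument, we bound the entropy of the checks. The gain comes from treating together all checks that share a message bit.

For a set $A$ of checks, define the deficit

$$D(A)=|A|\ln2-H(J_A\mid\theta),$$

where $H(\cdot\mid\cdot)$ is conditional Shannon entropy. The deficit is non-negative and superadditive over disjoint sets.

The pilots carry $o(M)$ bits, so reliability and Fano's inequality give $H(\xi,\zeta\mid J,\theta)=o(M)$. (For invertible $C_n$, recovering $\xi$ alone is enough for this.) Since $H(\xi,\zeta\mid\theta)=N\ln2+MH(c)$, we obtain

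$$D(\text{all checks})\le M\,[I(c)-R\ln2]+o(M). \tag{12}$$

### A. The case of regular weights

The rows of an arbitrary $C_n$ may overlap. The next lemma shows that this cannot reduce the deficit.

**Lemma 2.** *Let $A$ consist of $n$ checks with the same message bit, each containing at most $L$ noise bits. If $4(2n-3)I(c)^2\le1$, then $D(A)\ge\Delta_n(c^L)$.*

*Proof.* Put $a=c^L$. Choose a maximal family of disjoint pairs of checks in $A$ such that the two checks of each pair share a noise bit. Let $t$ be the number of pairs.

For each pair, $J_\mu J_\nu$ is a product of at most $2L-2$ noise bits. The pair therefore has deficit at least $I(c^{2L-2})\ge Q^{2L-2}/2$.

The other $n'=n-2t$ checks have disjoint sets of noise bits. Multiply them by fresh noise bits until each has exactly $L$; this cannot increase their deficit. They are now $n'$ independent observations of one spin through the channel $a$. Their entropy is $I(a^{*n'})+n'H(a)$, so their deficit is $\Delta_{n'}(a)$.

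Finally, (8), (5) and Lemma 1(1) give

$$\begin{aligned}\Delta_n(a)-\Delta_{n-2t}(a)&\le t(2n-3)\,q(a)I(a)\\ &\le t(2n-3)\,Q^{2L-1}I(c)\\ &\le2t(2n-3)I(c)^2Q^{2L-2}\le\tfrac t2Q^{2L-2}.\end{aligned}$$

Superadditivity completes the proof. ∎

The inequality $2C-3\le C^2/3$ and (9) show that the lemma applies with $n=C$. Summing over the $N$ message bits and using (12) proves (11). Its asymptotic form follows from (10) and Lemma 1(3).

The bound is already accurate at small connectivity. Take $C=6$, $L=2$ and the BSC with $p=0.262$. Then $6I(c)-\ln2<0.0150$, whereas (8) and Lemma 1(1) give

$$\Delta_6(c^2)\ge\frac{15\,Q^4}{2(1+4Q^2)}>0.0163 .$$

Hence no interleaver and no decoder make a regular rate-$1/6$ RA code reliable at $p=0.262$. For $K=1$ at this rate, the numerical solutions of [3] place the transition near $0.261$, and Shannon's bound is near $0.264$.

### B. The case of irregular weights

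Call a row of $C_n$ *light* if its weight is below $L$.

Suppose there are at least $5N$ light rows. We can then form $2N$ disjoint pairs of them, each pair sharing its message bit. Each pair has deficit at least $I(c^{2L-2})$. By (5) and (10),

$$M\Lambda\le\tfrac12NC^2Q^2I(c^{2L-2})\le2N\,I(c^{2L-2}),$$

so (12) gives the claim.

Otherwise at most $5LN$ rows have weight above $L$. Let $n_i$ count the checks of message bit $i$ with row weight at most $L$. Then $\sum_in_i\ge(C-5L)N$.

Keep these $n_i$ checks as one group if $n_i\le4C$. If $n_i>4C$, split them into groups of sizes between $2C$ and $4C$. In either case the group sizes $n$ satisfy

$$\sum\binom n2\ge\tfrac12\,(2Cn_i-C^2-n_i).$$

For large $C$, Lemmas 2 and 1(3) apply uniformly to all groups. The total deficit is therefore at least

$$(1-o(1))\,\tfrac N2\,[(2C-1)(C-5L)-C^2]\,I(c^{2L})=(1-o(1))M\Lambda .$$

This proves Theorem 1(b). ∎

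## V. Decoding: Belief Propagation with Random Matrices

We now allow any $K,C,L\ge1$ and draw the regular matrices uniformly at random. To let BP leave the paramagnetic state, we reveal a random fraction $\eta$ of the message. The second equation of (7) becomes

$$\pi=\eta\delta_1+(1-\eta)\hat\pi^{*(C-1)}.$$

We say that BP *succeeds* if density evolution gives $\hat X\to1$ for every $\eta\in(0,1)$. By Lemma 1(1), this is equivalent to vanishing message error. The revealed bits play the role of the small initial bias used in [3].

Define

$$\kappa=\max_{s>0}s\,\phi(s)^2 .$$

Parts 1 and 4 of Lemma 1 give $\phi(s)\le1/(1+s)$, so $\kappa\le1/4$. Numerically, $\kappa\approx0.22$.

**Theorem 2.** *(a) If $Q\le1/8$ and BP succeeds, then $L=2$ and $K\le2$. Moreover $R<\frac{27}4Q^2$ if $K=1$, and $R<2Q^2$ if $K=2$.*

*(b) Let $Q\to0$ with $m_2(c)=o(Q)$, as on the BSC and the Gaussian channel. The largest rate at which BP succeeds for $K=1$, $L=2$ is $(1+o(1))Q^2/\kappa$.*

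In the limit of (b), the choice $K=1$, $L=2$ thus beats every other regular choice by a factor of at least $2-o(1)$ in rate. Yet its rate is of order $Q^2$, while the capacity is of order $Q$.

### A. General connectivities

By Lemma 1(1), the updates obey

$$X'\le\eta+(C-1)X^{K-1}Y^L,\qquad Y'\le Q+(L-1)X^KY^{L-1}.$$

For $Q\le1/8$ and sufficiently small $\eta$, each region below contains the starting point and is preserved by these inequalities.

| Case | Invariant region |
|---|---|
| $L\ne2$ | $Y\le2Q$ |
| $K\ge3$ | $X\le2\eta$ |
| $K=L=2$, $(C-1)Q^2<1$ | $X\le\delta$, $Y\le Q/(1-\delta)$, for a small fixed $\delta>0$ |
| $K=1$, $L=2$, $(C-1)Q^2<4/27$ | $X\le1/3$, $Y\le3Q/2$ |

In each region $\hat X=X^{K-1}Y^L$ stays away from 1. This proves (a).

### B. The case of $K=1$, $L=2$

Success is monotone in $C$. It therefore suffices to take $CQ^2\to\lambda>0$, and to prove failure for $\lambda<\kappa$ and success for $\lambda>\kappa$.

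**Failure for $\lambda<\kappa$.** Choose $s$ with $s\phi(s)^2>\lambda$, and put $u=\sqrt{s/\lambda}$. Then $u\phi(s)>1$. Set

$$\delta=u\,[m_2(c)/Q+A_2uQ],$$

which tends to zero. Consider the laws $\rho$ with $q(\rho)\le uQ$ and $m_2(\rho)\le\delta Q$. This set contains $c$.

Uniformly on this set, $Cq(\rho^2)\le s+o(1)$ and $Cm_2(\rho^2)\to0$. For small $Q$ and $\eta$, Lemma 1(4) therefore gives

$$X\le1-\phi(s)+\eta+o(1)\le1-1/u .$$

By Lemma 1(1,2), the next iterate $\rho'=c*(\pi\rho)$ obeys

$$q(\rho')\le Q+(u-1)Q,\qquad m_2(\rho')\le m_2(c)+(1-1/u)\delta Q+A_2uQ^2=\delta Q .$$

The set is invariant, so BP fails.

**Success for $\lambda>\kappa$.** We first derive an inequality for any non-ferromagnetic solution of (7) with $K=1$, $L=2$ and $C\ge2$. By (6),

$$\tfrac Q2B(\rho)\le(1-B(c))B(\hat\rho)=B(\hat\rho)-B(\rho)\le B(\pi)(1-B(\rho))\le B(\pi)Y,$$

$$B(\pi)=B(\rho^2)^{C-1}\le2B(\rho)(1-Y^2)^{(C-2)/2}.$$

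Dividing by $B(\rho)>0$ gives

$$Q\le4Ye^{-(C-2)Y^2/2}. \tag{13}$$

Suppose such solutions exist along a sequence with $Q\to0$. By (13), $Y/Q$ is bounded, so we may assume $Y/Q\to u$. Then $1-X\ge(1-Y^2)^{C-1}$ is bounded away from zero. Lemma 1(2) gives

$$(1-X)Y=Q+O(Q^2),\qquad (1-X)\,m_2(\rho)\le m_2(c)+O(Q^2)=o(Q).$$

Lemma 1(4) now gives $1-X\to\phi(s)$ with $s=\lambda u^2$. Hence $u\phi(s)=1$, so $\lambda=s\phi(s)^2\le\kappa$, a contradiction.

Only the ferromagnetic solution remains. The iteration converges to it for $\eta=0$, and by monotonicity for every $\eta>0$. ∎

## VI. Reducing the Gap by the Choice of Matrices

The loss found in Section V can be removed without changing the connectivities or the decoder.

**Theorem 3.** *For every $\epsilon>0$ there is $n_0$ with the following property. Let $K=1$, $C,L\ge2$ and $C+L\ge n_0$. Suppose that*

$$I(c)-R\ln2\ge(1+\epsilon)\Lambda\qquad\text{or}\qquad I(c)>\tfrac56R .$$

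*Then some sequence of $(1,C,L)$ codes with $o(M)$ pilots is reliable under BP.*

*For $L=2$ one can take $C_n=\bar C_n$, with pilots only in the message. For $L\ge3$ the pilots are codeword bits, and $C_n$ is exactly regular but need not be invertible.*

### A. The entropy of the solutions

For $K=1$, equations (7) reduce to $\rho=f(\hat\rho)$ and $\hat\rho=g(\rho)$, where

$$f(a)=c*a^{*(L-1)},\qquad g(a)=(a^L)^{*(C-1)}\,a^{L-1}.$$

Define

$$U(a)=\tfrac1LH(c*a^{*L}),\qquad V(a)=H(a)-\tfrac1LH(a^L)+\tfrac RLH\big((a^L)^{*C}\big).$$

To each solution we attach its replica symmetric entropy per channel use,

$$S=L\,[U(\hat\rho)+V(\rho)-H(\rho*\hat\rho)]. \tag{14}$$

This is only a definition; no replica assumption enters the proofs.

**Lemma 3.** *As $C+L\to\infty$, uniformly over channels with $R\ln2\le I(c)\le5R/6$, every non-ferromagnetic solution satisfies*

$$S\le R\ln2-I(c)+(1+o(1))\Lambda .$$

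Appendix B gives the proof. It covers all solutions, including unstable ones that iteration would not find.

### B. The construction

We use spatial coupling [15]. Take a ring of $\ell$ sites, an odd width $w=2r+1$, and a large multiple $n$ of $w$. Each site holds $n$ message bits, $Cn$ checks and $Cn$ codeword bits.

1. Join each message bit to its own $C$ checks at the same site. This defines $C_s$.
2. Give every check and every codeword bit $L$ sockets. At each site, split the sockets of each kind at random into $w$ equal groups, labelled $d=-r,\dots,r$.
3. Match bit group $d$ at site $i$ at random with check group $d$ at site $i+d$. This defines $C_n$.
4. At the *seed* sites $|i|\le\ell_0$, take as pilots the message bits if $L=2$, and the codeword bits if $L\ge3$.

As $n\to\infty$, the expected number of cycles of any fixed length stays bounded. For $L\ge3$, we remove the few double edges by switching them with distant edges.

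For $L=2$, the graph of $C_n$ is a union of cycles, whose expected number is $o(M)$. Cut one edge in each cycle and join the pieces into a single path. After relabelling, $C_n=\bar C_n$.

These changes affect a vanishing fraction of the neighbourhoods of any fixed radius, so they do not alter density evolution.

**Lemma 4.** *Let $C,L\ge2$ and $I(c)>0$. Suppose there is $\delta>0$ such that $S\le-\delta$ for every non-ferromagnetic solution. Then there are $w$ and $\ell_0$ such that, for every sufficiently long ring, the density evolution of this construction converges to $\delta_1$ at all sites.*

This is a threshold saturation statement of the kind proved in [14,15] for Gallager codes and in [5] for MN codes. Appendix C gives a short proof that covers our seeds. It uses the potential method of [14] and summation along the chain as in [16].

*Proof of Theorem 3.* Under (9), Lemma 3 gives $S\le-\epsilon\Lambda/2<0$ for large $C+L$, so Lemma 4 applies. For each $\ell$, choose first the number of rounds and then $n$ so that the average bit error is at most $1/\ell$. Select matrices that do at least as well as the average. The fraction of pilots is $O(\ell_0/\ell)$, so letting $\ell\to\infty$ gives a reliable sequence.

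If $I(c)>5R/6$, degrade the channel by erasures until equality holds in (9). For the degraded channel, (5) and (10) give $\Lambda\le CQ^LI(c)=o(R)$, so the first case applies. Density evolution is monotone in the channel, so it also converges for the original one. ∎

### C. The low-rate limit

Fix $L\ge2$ and let $R\to0$ on the BSC or the Gaussian channel. Then $I(c^t)\sim Q^t/2$ for fixed $t$. At the threshold, $Q\sim2R\ln2$ and $\Lambda\sim Q^{2L}/(4R)$.

By Theorems 1 and 3, the infimum of the capacities at which $K=1$ codes can be reliable is

$$R+\big(\tfrac12+o(1)\big)(2R\ln2)^{2L-1}\quad\text{bits}. \tag{15}$$

Formula (15) holds both for BP and for optimal decoding. It holds whether the weights are regular or only their averages are prescribed.

For RA codes the optimal gap is therefore asymptotic to $4(\ln2)^3R^3$ bits. With a uniformly random interleaver, Theorem 2 shows that BP needs a capacity asymptotic to $\sqrt{\kappa R}/(2\ln2)$ bits.

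## VII. Summary

We have determined, to leading order as $C+L\to\infty$, how close $K=1$ MN codes can come to Shannon's bound on any symmetric channel. The unavoidable loss is $I_{2L}$ for each pair of checks that share a message bit. With coupled matrices and a vanishing fraction of pilots, BP loses asymptotically nothing more.

The preference for $L=2$ found in [3] is correct for random matrices at low rates. It is reversed when the matrices are optimised: by (15), each further unit of $L$ reduces the gap by a factor of order $R^2$.

Our results concern bit errors, and we have not made $n_0$ explicit. The bound (11), under (9), and Lemma 4 hold at every connectivity, but we have matched them only asymptotically. It remains open whether the thermodynamic transition is exactly the best threshold over all matrices at fixed $C$ and $L$.

## Appendix A: Estimates for Field Distributions

We prove the four parts of Lemma 1.

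**1.** Given $|x|$ and $|y|$, the sign of $xy$ has mean $|xy|$. Averaging over this sign gives

$$1-q(a*b)=\mathbb E\,\frac{(1-x^2)(1-y^2)}{1-x^2y^2},$$

where the integrand is zero at $|x|=|y|=1$. Dropping the denominator gives the first inequality.

The integrand is concave in each of $x^2$ and $y^2$ separately. Two applications of Jensen's inequality give

$$1-q(a*b)\le\frac{(1-q(a))(1-q(b))}{1-q(a)q(b)}.$$

This says that $q/(1-q)$ is superadditive under $*$, which yields the lower bound on $q(a^{*j})$.

**2.** The same averaging shows that $m_k(a*b)-m_k(a)-m_k(b)=\mathbb E\,\psi(x,y)$, where

$$\psi=\frac12\sum_\pm\frac{(x\pm y)^{2k}}{(1\pm xy)^{2k-1}}-x^{2k}-y^{2k}.$$

The polynomial $(1-x^2y^2)^{2k-1}\psi$ is even in each variable and vanishes when $xy=0$. It is therefore divisible by $x^2y^2$. Hence $|\psi|$ is at most a constant times $x^2y^2$ for $|xy|\le1/2$. Elsewhere $|\psi|\le2\le8x^2y^2$.

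**3.** Write $q=q(a)$. Both $m_k(a^{*j})$ and $jm_k(a)$ lie in $[0,jq]$. By part 2 they differ by at most $A_kj^2q^2$. Thus, for $1\le j<n$,

$$|I(a\,a^{*j})-jI(a^2)|\le jq^2\sum_k\gamma_k\min(1,A_knq)=o(jq^2),$$

by dominated convergence. Now sum over $j$ and use $I(a^2)\ge q^2/2$.

**4.** The law $a^{*n}$ is that of $\tanh\sum_i\tanh^{-1}x_i$, with independent $x_i\sim a$. We have $\mathbb Ex=\mathbb Ex^2=q$, and

$$n\,\mathbb P(|x|>\tfrac12)\le16nm_2\to0,\qquad n\,\mathbb E|x|^3\le(nq\cdot nm_2)^{1/2}\to0 .$$

So $\sum_i(\tanh^{-1}x_i-x_i)\to0$ in probability. Also $nq^2\le nm_2\to0$. By Lyapunov's theorem, $\sum_ix_i$ converges to a normal variable of mean and variance $s$ (to zero if $s=0$). Taking the mean of the hyperbolic tangent proves the claim. ∎

## Appendix B: Evaluation of the Entropy

We prove Lemma 3. Put $\pi_j=\hat\pi^{*j}$ and $\rho_j=c*\hat\rho^{*j}$, so that $\pi_{C-1}=\pi$ and $\rho_{L-1}=\rho$. By (4),

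$$I(\rho)=I(c)+\sum_{j=0}^{L-2}[I(\hat\rho)-I(\rho_j\hat\rho)],\qquad H(\rho)-H(\rho*\hat\rho)=I(\hat\rho)-I(\rho\hat\rho).$$

Substitution into (14) gives $S=R\ln2-I(c)+G$, with

$$G=R\Delta_C(\hat\pi)-\sum_{j=0}^{L-2}[I(\rho\hat\rho)-I(\rho_j\hat\rho)]\le R\Delta_C(\rho^L). \tag{B1}$$

Using $\rho\hat\rho=\pi\hat\pi$ and (8), we can also write

$$G=I(c\hat\rho)-R\sum_{j=0}^{C-1}[I(\pi\hat\pi)-I(\pi_j\hat\pi)]-\sum_{j=1}^{L-2}[I(\rho\hat\rho)-I(\rho_j\hat\rho)].$$

Every term in the moment expansion of each bracket is non-negative. Keeping only $k=1$ gives

$$G\le\hat YI(c)-\frac{R\hat X}2\sum_{j=0}^{C-1}[X-q(\pi_j)]-\frac{\hat Y}2\sum_{j=1}^{L-2}[Y-q(\rho_j)]. \tag{B2}$$

From (6) we also have

$$B(\hat\rho)\le B(\pi)+(L-1)B(\rho)\le2LB(\rho)\le2LB(\hat\rho)^{L-1}.$$

A non-ferromagnetic solution has $B(\hat\rho)>0$, and so

$$B(\hat\rho)^{L-2}\ge\frac1{2L}. \tag{B3}$$

Suppose the lemma is false. Then there is a sequence of non-ferromagnetic solutions with $C+L\to\infty$ and $G\ge(1+\epsilon)\Lambda>0$, for some fixed $\epsilon>0$. Put $\omega=L^2XY^{L-2}$. After passing to a subsequence, one of four cases holds.

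**Case 1: $\omega\to0$.** Here $q(\hat\rho^{*(L-1)})\le L\hat Y=\omega Y/L$. Thus $Q\le Y\le Q/(1-\omega/L)$, and $Y^L\sim Q^L$. By Lemma 1(2),

$$0\le m_k(\rho)-m_k(c)\le(1+A_k)\,\omega Y/L .$$

It follows that

$$0\le I(\rho^{2L})-I(c^{2L})\le Y^{2L}\sum_k\gamma_k\min\{1,2(1+A_k)\omega\}=o(Q^{2L}).$$

Also $CY^L\to0$ by (10). Now (B1) and Lemma 1(3) give $G\le(1+o(1))\Lambda$, a contradiction.

In the remaining cases $\omega$ is bounded away from zero, and we show that eventually $G\le0$.

**Case 2: $L\to\infty$.** The lower bound on $\omega$ forces $Y\to1$. By (B3), $B(\hat\rho)\to1$, so $\hat Y\to0$. For each fixed $j$,

$$q(\rho_j)\le Q+j\hat Y\le\tfrac56+o(1).$$

The last sum in (B2) therefore diverges, and $G\le0$.

**Case 3: $L\ge3$ is fixed and $C\to\infty$.** Now $Y$ is bounded away from 0. By (B3), $\hat Y$ is bounded away from 1. So is $Y$, because $1-Y\ge(1-Q)(1-\hat Y)^{L-1}$. Since $Q\to0$, the term

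$$Y-q(\rho_1)\ge Y-Y^2-Q$$

stays above a positive constant. As $I(c)\to0$, (B2) gives $G\le0$.

**Case 4: $L=2$ and $C\to\infty$.** Now $X=\omega/4$ is bounded away from 0. We have $Q\ge I(c)/\ln2\ge1/C$, so (13) gives $Y\to0$. Since $q(\pi_j)\le\min(X,j\hat X)$ and $X\le(C-1)\hat X$,

$$\sum_{j=0}^{C-1}[X-q(\pi_j)]\ge\sum_{j\ge0}(X-j\hat X)_+\ge\frac{X^2}{2\hat X}.$$

Hence (B2) gives $G\le R\,(Y-X^2/4)$, which is eventually negative. ∎

## Appendix C: The Coupled Recursion

We prove Lemma 4.

**The potential.** By (4),

$$\langle a,b\rangle:=H(a*b)=\sum_k\gamma_k(1-m_k(a))(1-m_k(b)). \tag{C1}$$

Extend this bilinearly to differences of laws. Along a segment $a_t=a+t(b-a)$,

$$\frac{dU(a_t)}{dt}=\langle f(a_t),b-a\rangle,\qquad \frac{dV(a_t)}{dt}=\langle g(a_t),b-a\rangle. \tag{C2}$$

The first identity follows from the bilinearity of $*$. For the second, write $m_k=m_k(a_t)$ and $\pi=(a_t^L)^{*(C-1)}$. The three terms of $V$ contribute

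$$-\sum_k\gamma_k\big[1-m_k^{L-1}+(1-m_k(\pi))m_k^{L-1}\big]\frac{dm_k}{dt},$$

and the bracket equals $1-m_k(g(a_t))$. Integrating (C2) from $\delta_1$ shows that $U,V\ge0$.

**The limiting profile.** Density evolution for the construction is

$$u_i=\frac1w\sum_{|d|\le r}\rho_{i+d},\qquad \hat\rho_i=g(u_i),\qquad v_i=\frac1w\sum_{|d|\le r}\hat\rho_{i+d},\qquad \rho_i=f(v_i),$$

started from $\hat\rho_i=\delta_0$. At seed sites one rule changes: $\hat\rho_i=u_i$ if $L=2$, and $\rho_i=\delta_1$ if $L\ge3$.

The ring is equivalent to an infinite chain with periodically repeated seeds. By monotonicity it suffices to treat the chain $i\in\mathbb Z$ with a single seed. Its iterates increase to a fixed point, which we consider from now on. At every site,

$$\rho_i\succeq f(v_i),\qquad \hat\rho_i\succeq g(u_i). \tag{C3}$$

All four profiles are even in $i$ and decrease with $|i|$. Indeed, the local rules preserve this property. So does averaging: for $i\ge0$, passing from $u_i$ to $u_{i+1}$ replaces $\rho_{i-r}$ by $\rho_{i+r+1}\preceq\rho_{i-r}$, and likewise for $v_i$.

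Consequently the profiles converge as $i\to\infty$ to a solution $(\rho_\infty,\hat\rho_\infty)$ of (7).

**Summation along the chain.** For $i\ge0$, relations (C1)–(C3) and monotonicity give

$$U(v_{i+1})-U(v_i)\ge\langle\rho_i,v_{i+1}-v_i\rangle,\qquad V(u_{i+1})-V(u_i)\ge\langle\hat\rho_i,u_{i+1}-u_i\rangle .$$

The moments of $v_i$ and $v_{i+1}$ differ by at most $1/w$. Replacing $\rho_i$ by $\rho_{i+1}$ in the first bound therefore costs at most $[H(\rho_{i+1})-H(\rho_i)]/w$. These costs sum to at most $(\ln2)/w$.

Put $\alpha_i=\langle\rho_i,\hat\rho_{i+r}\rangle$ and $\beta_i=\langle\rho_i,\hat\rho_{i-r-1}\rangle$. After the replacement, the two right sides add up to

$$\frac1w\,(\alpha_{i+1}-\alpha_{i-r}+\beta_{i+r+1}-\beta_{i+1}).$$

The sum over $i\ge0$ telescopes. At infinity it leaves $\langle\rho_\infty,\hat\rho_\infty\rangle$. At the origin it subtracts the average of $\alpha_{-r},\dots,\alpha_0,\beta_1,\dots,\beta_r$, each of which is at most $H(\rho_r)$. Since $U(v_0),V(u_0)\ge0$, the limiting solution satisfies

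$$S\ge-L\Big[H(\rho_r)+\frac{\ln2}w\Big]. \tag{C4}$$

**Choice of the parameters.** Take $w$ with $L(\ln2)/w<\delta/2$.

If $L\ge3$, set $\ell_0=r$, so that $H(\rho_r)=0$.

If $L=2$, induction on $t$ gives $\rho_i\succeq c^{*t}$ for $|i|\le\ell_0-2rt$. Since $B(c)<1$, we have $H(c^{*t})\to0$. A large $\ell_0$ therefore ensures $LH(\rho_r)<\delta/2$.

In both cases (C4) gives $S>-\delta$, so the limiting solution is ferromagnetic. As $\rho_i\succeq\rho_\infty$, every $\rho_i$ equals $\delta_1$, and so do the laws of all the other messages. ∎

## References

[1] D. J. C. MacKay, IEEE Trans. Inf. Theory **45**, 399 (1999).

[2] R. G. Gallager, *Low-Density Parity-Check Codes* (MIT Press, 1963).

[3] T. Murayama, Y. Kabashima, D. Saad and R. Vicente, Phys. Rev. E **62**, 1577 (2000); cond-mat/0003121.

[4] K. Kasai, *MacKay-Neal Codes Achieve Capacity under MAP Decoding*, arXiv:2610.10277.

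[5] K. Kasai, *Spatially Coupled MacKay-Neal Codes Achieve Capacity on BMS Channels at Fixed Degrees*, arXiv:2609.15526.

[6] K. Kasai and K. Sakaniwa, *Spatially-Coupled MacKay-Neal Codes and Hsu-Anastasopoulos Codes*, arXiv:1102.4612.

[7] D. Divsalar, H. Jin and R. J. McEliece, in *Proc. 36th Allerton Conference* (1998), p. 201.

[8] H. Jin and R. J. McEliece, *RA Codes Achieve AWGN Channel Capacity*, in *Proc. AAECC-13* (1999).

[9] S. J. Johnson and G. Lechner, IEEE Commun. Lett. **17**, 373 (2013).

[10] S. Moloudi, M. Lentmaier and A. Graell i Amat, IEEE Trans. Inf. Theory **63**, 6199 (2017).

[11] I. Sason and R. Urbanke, IEEE Trans. Inf. Theory **49**, 1611 (2003).

[12] G. Wiechman and I. Sason, IEEE Trans. Inf. Theory **53**, 550 (2007).

[13] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008).

[14] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, IEEE Trans. Inf. Theory **60**, 7389 (2014).

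[15] S. Kudekar, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **59**, 7761 (2013).

[16] S. Kudekar, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **61**, 4117 (2015).
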